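\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title[Consistent weights for the generalized Hill process]{The consistent weights of the functional generalized Hill process and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G32, 62G20. Secondary 60F05, 40E05, 40G10}
\keywords{Extreme value index; Generalized Hill process; Log-spacings; Consistency; Borel means; Direct Riemann integrability; Second order condition.}

\begin{abstract}
We find all nonnegative weights $f$ for which
\[
T_n(f)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),
\]
divided by $\sum_{j\le k}f(j)/j$, is consistent for the extreme value index on the whole Fr\'echet domain. The criterion bears on the means of $f$ over windows of about $\sqrt j$ ranks. For instance, $f(j)=j(1+\cos j^{\beta})$, $0<\beta<1$, is consistent if and only if $\beta>1/2$. Hill's estimator stays consistent when restricted to the even or the squarefree ranks, but not to the prime ranks. We also obtain the limit laws of $T_n(f)$ for arbitrary weights under a sharp remainder condition, and we determine the sets of ranks of positive lower density that keep the rate $\sqrt k$ in the usual second order model.
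\end{abstract}

\maketitle

\section{Introduction}

\noindent Consider independent observations $X_1,X_2,\dots$, all larger than $1$, with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Lo and Deme \cite{lodeme} introduced the functional generalized Hill process
\begin{equation}
T_n(f)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),
\end{equation}
where $1\le k=k(n)<n$, $k/n\to0$, and $f$ is any nonnegative function on the positive integers. It provides a large supply of candidate estimators of the extreme value index $\gamma$, namely
\[
\hat\gamma_n(f)=\frac{T_n(f)}{a_n(f)},\qquad a_n(f)=\sum_{j=1}^k\frac{f(j)}{j}>0 .
\]
No regularity of $f$ is built into this definition. One may keep only the even ranks, or only the prime ones, or let the weights oscillate. We ask which of these candidates really are estimators: \emph{for which $f$ does $\hat\gamma_n(f)\to\gamma$ in probability for every $\gamma>0$ and every $F$ in the Fr\'echet domain $D(\phi_{1/\gamma})$?} Such weights will be called \emph{universally consistent}. We allow $f$ to depend on $n$, and we always set $f(j)=0$ for $j=0$ and for $j>k$.

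\bigskip

\noindent The choice $f(j)=j$ gives Hill's estimator \cite{hill}, whose universal consistency is due to Mason \cite{mason}. Cs\"org\H{o}, Deheuvels and Mason \cite{cdm} treated $f(j)=jK(j/k)$ with a nonincreasing kernel $K$. Power weights are studied in \cite{dioplo} and \cite{ldd}. Asymptotic normality is known for other wide classes; see Cs\"org\H{o} and Viharos \cite{cv}, Drees \cite{drees}, Beirlant et al.\ \cite{bdgs}, and Gardes and Girard \cite{gg}. These works give sufficient conditions, for weights derived from a regular function of $j/k$. In \cite{lodeme} the weights are general, but $F$ has to be very close to a model with a smooth tail. We know of no earlier characterization of the consistent weights.

\bigskip

\noindent Our answer is stated in terms of $g_n=f/a_n(f)$. For a sequence $g\ge0$, put $g^{>K}=g\,\I_{\{g>K\}}$ and, for $h>0$,
\[
M_hg(x)=\frac1{h\sqrt x}\sum_{x\le j<x+h\sqrt x}g(j)\quad(x\ge1),\qquad M_hg(x)=0\quad(0<x<1).
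\]
For $0<\delta\le1$, the intervals $I_m=[e^{m\delta},e^{(m+1)\delta}]$, $m\in\mathbb Z$, are called \emph{cells}. The upper sum and the oscillation sum of a function $\psi\ge0$ are
\[
\Sigma_\delta\psi=\delta\sum_m\sup_{I_m}\psi,\qquad
\Omega_\delta\psi=\delta\sum_m\osc_{I_m}\psi,
\]
where $\osc=\sup-\inf$. The three conditions are
\begin{equation}
\lim_{n\to\infty}g_n(j)=0\quad\text{for every }j,\tag{H1}
\end{equation}
\begin{equation}
\lim_{\delta\to0}\limsup_{n\to\infty}\Sigma_\delta\big(M_1g_n^{>1/\delta}\big)=0,\tag{H2}
\end{equation}
\begin{equation}
\lim_{\delta\to0}\limsup_{n\to\infty}\Omega_\delta(M_hg_n)=0\quad\text{for every }h>0.\tag{H3}
\end{equation}
The main result, Theorem \ref{th1}, is that \emph{$f$ is universally consistent if and only if (H1), (H2) and (H3) hold}.

Condition (H2) is a local form of uniform integrability, and it is automatic when the $g_n$ are uniformly bounded. Condition (H3) is a uniform version of the direct Riemann integrability of renewal theory \cite[XI.1]{feller}. The scale $\sqrt x$ has a simple origin. Regular variation allows small gaps in the support of $\log X_1$, and a gap expected at rank $x$ is observed at a random rank with spread $\sqrt x$. Faster oscillations of $f$ are thereby averaged out, while slower ones can resonate with $F$.

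\bigskip

\noindent We then turn to rates. Theorem \ref{th2} gives the Gaussian and non-Gaussian limits of \cite[Theorem 2]{lodeme} in the Fr\'echet domain under a weaker remainder condition. The gain is a factor $\sqrt k$ for weights of the size of Hill's, and the even ranks show that no more can be gained in general. Theorem \ref{th3} concerns Hill's estimator restricted to a set of ranks of positive lower density, in the usual second order model. It identifies the sets that keep the rate $\sqrt k$. No set with a density strictly between $0$ and $1$ does so. The other extremal domains and suprema over classes of weights are not treated here.

\bigskip

\noindent Section \ref{s2} sets up the representations that we use. Consistency is characterized in Section \ref{s3}, and limit laws are given in Section \ref{s4}. Section \ref{s5} deals with special weights and with sets of ranks. The lemmas used in the proofs are collected in Section \ref{s6}, except for one construction, which is placed in the Appendix.

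\section{Some basics and a Poisson representation}\label{s2}

\noindent We refer to \cite{dhf} for extreme value theory. Put $Q(u)=\log F^{-1}(1-u)$, a nonincreasing and right-continuous function on $(0,1)$. Then $F\in D(\phi_{1/\gamma})$ if and only if
\begin{equation}\label{rv}
Q(u)-Q(tu)\to\gamma\log t\quad\text{as }u\to0,\text{ locally uniformly in }t>0.
\end{equation}
Equivalently, $Q$ has a Karamata representation
\begin{equation}\label{kara}
Q(u)=d+\log(1+p(u))-\gamma\log u+\int_u^1b(t)t^{-1}dt,
\end{equation}
with $d$ constant and $p(u),b(u)\to0$ as $u\to0$. We may take $\log X_{n-j+1,n}=Q(U_{j,n})$, where the $U_{j,n}$ are uniform order statistics. By Malmquist's representation, the variables $E_j=j\log(U_{j+1,n}/U_{j,n})$, $j\le k$, are independent standard exponentials.

Let $N$ be a Poisson process of rate one, with arrival times $S_1<S_2<\cdots$. The total variation distance between the binomial law with parameters $(n,q)$ and the Poisson law with mean $nq$ is at most $q$ \cite{bh}. Take $q=\sqrt{k/n}$. Given their number, the points $nU_{j,n}$ in $(0,\sqrt{nk}]$ form an ordered uniform sample, and so do the points $S_j$. Moreover $\PP(S_{k+1}>\sqrt{nk})\le(k+1)/\sqrt{nk}\to0$. Hence there is a coupling such that
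\begin{equation}\label{coup}
\PP\big(nU_{j,n}=S_j\in(1/n,\sqrt{nk})\text{ for all }j\le k+1\big)\to1 .
\end{equation}
For a Radon measure $\mu$ on $(0,\infty)$, put
\[
T(f,\mu)=\int f(N(x))\,\mu(dx)=\sum_jf(j)\,\mu([S_j,S_{j+1})).
\]
Almost surely no $S_j$ is an atom of $\mu$. Write $\lambda(dx)=dx/x$. Given $F\in D(\phi_{1/\gamma})$, let $\mu_n$ be $-\gamma^{-1}dQ(x/n)$ on $(0,\sqrt{nk}]$ and $\lambda$ elsewhere. By \eqref{coup} and \eqref{rv},
\begin{equation}\label{repr}
\PP\big(\hat\gamma_n(f)=\gamma T(g_n,\mu_n)\big)\to1,\qquad
\sup_{x>0}\big|\mu_n((x,e^\delta x])-\delta\big|\to0
\end{equation}
for each fixed $\delta$. The \emph{Borel mean} of $g$ is
\[
Bg(x)=\E g(N(x))=\sum_jg(j)\pi_j(x),\qquad\pi_j(x)=e^{-x}x^j/j!.
\]
Thus $\E T(g,\mu)=\int Bg\,d\mu$ and $\int Bg_n\,d\lambda=\sum_jg_n(j)/j=1$. In particular,
\begin{equation}\label{upper}
\Sigma_\delta Bg_n\le1+\Omega_\delta Bg_n .
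\end{equation}
We denote by (B2) and (B3) the conditions (H2) and (H3) with $B$ in place of $M_1$ and $M_h$. The \emph{envelope} of $g$ and its integral are
\[
G(x)=\sup_{y\ge1}M_1g(y)\min(x/y,y/x),\qquad\|G\|=\int G\,d\lambda,
\]
and $G_n$ is the envelope of $g_n$.

Finally, $\mathcal M(\delta)$ is the set of measures $\mu\ge0$ with $|\mu(J)-\lambda(J)|\le\delta$ for all relatively compact intervals $J\subset(0,\infty)$. If $\mu$ is obtained by moving the mass of $\lambda$ over logarithmic distances at most $\delta$, then $\mu\in\mathcal M(2\delta)$. The letters $c$ and $C$ stand for positive constants that may change from line to line, and unspecified limits are taken as $n\to\infty$.

\section{The consistency of $T_n(f)/a_n(f)$}\label{s3}

\begin{theorem}\label{th1}
Let $k/n\to0$, and let $f=f_n\ge0$ satisfy $a_n(f)>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is universally consistent.
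\item[(ii)] $\hat\gamma_n(f)\to1$ in probability for every absolutely continuous $F\in D(\phi_1)$.
\item[(iii)] (H1), (B2) and (B3) hold.
\item[(iv)] (H1), (H2) and (H3) hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\medskip
\noindent\textbf{(ii) implies (iii).} By Lemma \ref{lglue}, along any infinite set of indices $n$,
\begin{equation}\label{unif}
\mu_n\in\mathcal M(\delta_n),\ \delta_n\to0\quad\Longrightarrow\quad T(g_n,\mu_n)\to1\text{ in probability}.
\end{equation}

\emph{Step 1: (H1).} For $Q(u)=-\log u$ we have $\hat\gamma_n(f)\ge g_n(j)E_j/j$. So $\PP(\hat\gamma_n(f)>2)\ge\exp(-2j/g_n(j))$ whenever $g_n(j)>0$, and this forces $g_n(j)\to0$.

\emph{Step 2: $\|G_n\|$ is bounded.} We use the time averages of Lemma \ref{lenv}(c),
\[
V(x,h)=\frac1{h\sqrt x}\int_x^{x+h\sqrt x}g_n(N(y))\,dy .
\]
For each $m\ge0$, choose $x_m\in[e^m,e^{m+1}]$ at which $M_1g_n$ is at least half its supremum over that interval. Move the $\lambda$-mass of the interval to $[x_m,x_m+\sqrt{x_m}]$ and spread it uniformly there. This defines $\mu^*\in\mathcal M(4)$ with
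\[
T(g_n,\mu^*)\ge Y:=\sum_{m\ge0}V(x_m,1).
\]
Lemma \ref{lenv}(a),(c) gives $\E Y\ge c\|G_n\|$ and $\|Y\|_2\le C\|G_n\|$. By the Paley--Zygmund inequality, $\PP(Y\ge c\|G_n\|)\ge c$. Suppose that $\|G_n\|\to\infty$ along a subsequence, and put $\theta=\|G_n\|^{-1/2}$. Then $\mu_n=(1-\theta)\lambda+\theta\mu^*$ lies in $\mathcal M(4\theta)$, while $T(g_n,\mu_n)\ge c\|G_n\|^{1/2}$ with probability at least $c$. This contradicts \eqref{unif}. So $\|G_n\|=O(1)$, and $G_n(1)\to0$ by Lemma \ref{lenv}(d).

\emph{Step 3: (B3).} If (B3) fails, there are $\varepsilon>0$, a subsequence and $\delta=\delta_n\to0$ with $\Omega_\delta Bg_n\ge\varepsilon$ and $G_n(1)\le\delta^3$. First concentrate the mass of each cell at a minimum point of $Bg_n$ in that cell. For the resulting $\mu_n\in\mathcal M(2\delta)$, the mean of $T(g_n,\mu_n)$ is $\Sigma_\delta Bg_n-\Omega_\delta Bg_n$. By \eqref{unif} and Fatou's lemma,
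\begin{equation}\label{toobig}
\liminf\Sigma_\delta Bg_n\ge1+\varepsilon .
\end{equation}
Next fix $h\in(0,1]$, and let $x_m$ maximize $Bg_n$ on $I_m$. When $e^{m\delta}\ge\delta^{-2}$, spread the mass of $I_m$ uniformly over $[x_m,x_m+h\sqrt{x_m}]$. Leave the other cells unchanged. The new measure $\mu_n$ lies in $\mathcal M(4\delta)$, and
\[
T(g_n,\mu_n)\ge Y:=\delta\sum_{m:\,e^{m\delta}\ge\delta^{-2}}V(x_m,h).
\]
By Lemma \ref{lenv}(a),(c) and Step 2, $Y$ is bounded in $L^2$. Since $(Y-1)^+\to0$ in probability by \eqref{unif}, we get $\limsup\E Y\le1$. On the other hand, Lemma \ref{lenv} gives
\[
\E Y\ge\Sigma_\delta Bg_n-Ch\|G_n\|-C\delta^{-2}G_n(1).
\]
For $h$ small, this contradicts \eqref{toobig}.

\emph{Step 4: (B2).} A cell of mesh $\delta$ meets at most $\delta^{-1}+2$ cells of mesh $\delta^2$, so $\Sigma_{\delta^2}\le3\Sigma_\delta$. If (B2) fails, we can therefore find $\varepsilon>0$, a subsequence and $\delta=\delta_n\to0$ such that $g''=g_n^{>1/\delta^2}$ satisfies $\Sigma_\delta Bg''\ge\varepsilon$. By (B3), we can also arrange that $\Omega_\delta Bg_n\to0$.

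Let $\mu_n$ concentrate the mass of each cell at a maximum point of $Bg''$ in that cell. By \eqref{upper},
\[
\varepsilon\le\E T(g'',\mu_n)\le\E T(g_n,\mu_n)\le1+o(1).
\]
A nonzero value of $T(g'',\mu_n)$ exceeds $1/\delta$, so $\PP(T(g'',\mu_n)\ne0)\to0$ by Markov's inequality. Hence the nonnegative variable $T(g_n-g'',\mu_n)$ tends to $1$ in probability, although its mean is at most $1-\varepsilon+o(1)$. This contradicts Fatou's lemma.

\medskip
\noindent\textbf{(iii) implies (i).} Let $\mu_n$ be as in \eqref{repr}, and put $T=T(g_n,\mu_n)$. We show that $\E|T-1|\to0$. For fixed $\delta$ and large $n$,
\begin{equation}\label{dom}
\int\psi\,d\mu_n\le2\Sigma_\delta\psi\quad\text{for all measurable }\psi\ge0 .
\end{equation}
Comparing $\mu_n$ and $\lambda$ cell by cell gives $|\E T-1|\le\Omega_\delta Bg_n+o(1)\Sigma_\delta Bg_n$. So $\E T\to1$, by \eqref{upper} and (B3).

Fix $K\ge1$ and $\eta\in(0,1]$. Put
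\[
\mathcal G_m=\sigma(N(y):y\le e^{m\eta}),\qquad Y_m=\int_{(e^{m\eta},e^{(m+1)\eta}]}g_n(N(x))\,\mu_n(dx).
\]
Write $Y_m=Y_m'+Y_m''$, where $Y_m''$ is the contribution of $g_n^{>K}$. Then
\begin{align*}
T-\E T={}&\sum_m\big(Y_m'-\E[Y_m'\mid\mathcal G_{m-1}]\big)+\sum_m\big(Y_m''-\E[Y_m''\mid\mathcal G_{m-1}]\big)\\
&+\sum_m\big(\E[Y_m\mid\mathcal G_{m-1}]-\E Y_m\big)\equiv Z_1+Z_2+Z_3,
\end{align*}
the three series converging absolutely in $L^1$.

Since $Y_m'$ is $\mathcal G_{m+1}$-measurable, two terms of $Z_1$ are orthogonal when their indices differ by at least $2$. For large $n$ we have $0\le Y_m'\le2\eta K$, whence
\[
\E Z_1^2\le3\sum_m\E(Y_m')^2\le6\eta K\,\E T .
\]
By \eqref{dom}, $\E|Z_2|\le4\Sigma_{1/K}(Bg_n^{>K})$ for large $n$. For $Z_3$, put
\begin{equation}\label{Deta}
D_\eta g(x)=\E\big|\E[g(N(x))\mid N(e^{-\eta}x)]-Bg(x)\big| .
\end{equation}
In the integral defining $Y_m$ we have $e^{(m-1)\eta}\le e^{-\eta}x$. The Markov property and Jensen's inequality therefore give $\E|Z_3|\le\int D_\eta g_n\,d\mu_n$. This tends to $0$ by \eqref{dom} and Lemma \ref{ltaub}. Altogether,
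\[
\limsup\E|T-\E T|\le\sqrt{6\eta K}+4\limsup\Sigma_{1/K}(Bg_n^{>K}).
\]
Let $\eta\to0$, then $K\to\infty$, and use (B2).

\medskip
\noindent\textbf{(iii) implies (iv).} (H2) follows from (B2), since $M_1g\le CBg$ by Lemma \ref{lenv}(b). (H3) follows from Lemma \ref{ltaub} and the inequality
\[
\Omega_\delta M_hg_n\le\Omega_\delta Bg_n+2\Sigma_\delta|M_hg_n-Bg_n| .
\]

\noindent\textbf{(iv) implies (iii).} Interchanging sum and integral gives $\int M_1g_n\,d\lambda\le C\sum_jg_n(j)/j=C$. So $\Sigma_\delta M_1g_n\le C+\Omega_\delta M_1g_n$, which is bounded for a suitable fixed $\delta$. By Lemma \ref{lenv}(a), $\|G_n\|=O(1)$.

Fix $\delta$ and a small $h$. Apply Lemma \ref{label} to $g_n$ and to $g_n^{>1/\delta}$, whose envelope is at most $G_n$. The cells on which that lemma does not apply contribute $o(1)$, by Lemma \ref{lenv}(b),(d). As $M_h\le h^{-1}M_1$, we obtain
\begin{align*}
\Omega_\delta Bg_n&\le3\Omega_\delta M_hg_n+Ch\|G_n\|+o(1),\\
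\Sigma_\delta Bg_n^{>1/\delta}&\le3h^{-1}\Sigma_\delta M_1g_n^{>1/\delta}+Ch\|G_n\|+o(1).
\end{align*}
Let $n\to\infty$, $\delta\to0$ and $h\to0$, in this order.
\end{proof}

\section{The limit law of $T_n(f)$ for arbitrary weights}\label{s4}

\noindent From now on $k\to\infty$. Fix $\kappa>1$, and let $p_n$ and $b_n$ be the suprema of $|p|$ and $|b|$ over $(0,\kappa k/n]$, with $p$ and $b$ as in \eqref{kara}. Put
\[
\sigma_n^2(f)=\sum_{j=1}^k\frac{f(j)^2}{j^2},\qquad
e_n(f)=\sum_{j=1}^k\frac{|f(j)|}{\sqrt j}+\Big(\sum_{j=1}^kf(j)^2\Big)^{1/2}.
\]
Condition (C1) of \cite{lodeme} reads $p_n\sum_{j\le k}f(j)=o(\sigma_n(f))$. Since $e_n(f)\le2\sum_{j\le k}|f(j)|$, it implies the first of the conditions
\begin{equation}
p_ne_n(f)=o(\sigma_n(f)),\tag{D1}
\end{equation}
\begin{equation}
b_na_n(f)=o(\sigma_n(f)).\tag{D2}
\end{equation}
The second is the condition on $b$ that is used in the proof of \cite[Theorem 2]{lodeme}.

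\begin{theorem}\label{th2}
Let $F\in D(\phi_{1/\gamma})$. For all real weights $f=f_n$,
\begin{equation}\label{expan}
T_n(f)=\gamma\sum_{j=1}^kf(j)j^{-1}E_j+O_P\big(p_ne_n(f)+b_na_n(|f|)\big).
\end{equation}
In particular, let $f\ge0$ be fixed and assume (D1) and (D2). If $\max_{j\le k}f(j)/j=o(\sigma_n(f))$, then
\begin{equation}\label{clt}
\sigma_n(f)^{-1}\big(T_n(f)-\gamma a_n(f)\big)\to\mathcal N(0,\gamma^2)\quad\text{in distribution}.
\end{equation}
If instead $\sigma_n(f)\to\sigma<\infty$, the limit is $\gamma\sigma^{-1}\sum_{j\ge1}f(j)j^{-1}(E_j-1)$.

If $o$ is replaced by $O$ in (D1), then \eqref{clt} may fail, even when $b=0$ and $f(j)=j\,\I_{\{j\text{ even}\}}$.
\end{theorem}

\begin{proof}
Put $R(x)=\log(1+p(x/n))$ for $x\le\kappa k$ and $R(x)=0$ otherwise. Then $\|R\|_\infty\le2p_n$ for large $n$. With probability tending to one, the event in \eqref{coup} holds and $S_{k+1}\le\kappa k$. In that case,
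\[
T_n(f)=\gamma\sum_j\frac{f(j)}jE_j-\sum_jf(j)\big(R(S_{j+1})-R(S_j)\big)+\sum_jf(j)\int_{U_{j,n}}^{U_{j+1,n}}\frac{b(t)}t\,dt .
\]
The second sum is $O_P(p_ne_n(f))$ by Lemma \ref{lvar}. The third is bounded by $b_n\sum_j|f(j)|E_j/j$, whose mean is $b_na_n(|f|)$. This proves \eqref{expan}. The two limit laws follow from Lyapunov's theorem and from the $L^2$ convergence of the series.

Now let $f(j)=j\,\I_{\{j\text{ even}\}}$. Then $e_n(f)\asymp k^{3/2}$ and $\sigma_n^2(f)=\lfloor k/2\rfloor$, so (D1) means $kp_n\to0$. Take any $\rho>0$ and $k=\lfloor n^{\rho/(1+\rho)}\rfloor$, so that $(k/n)^\rho\sim1/k$. We apply Lemma \ref{lbad} to the even integers, with $\theta=1$ and $z=K\sqrt k$. Here $K$ is chosen so that $\PP(|\mathcal N(0,1)|\ge K)<c_0$, and $\ell$ is a fixed even integer with $\sqrt\ell>4C_0K$. For large $k$ we have $W(k,\ell)\ge k\ell/4$, so \eqref{badcond} holds.

The lemma provides $Q(u)=-\log u+O(u^\rho)$. Thus $\gamma=1$, $b=0$ and $p_n=O(1/k)$. But $\PP(|T_n(f)-a_n(f)|>K\sigma_n(f))\ge c_0$ for infinitely many $n$, which rules out \eqref{clt}.
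\end{proof}

\noindent For weights $0\le f(j)\le Cj$ with $\sigma_n^2(f)\asymp k$, the requirement $p_n=o(k^{-3/2})$ of \cite{lodeme} thus becomes $p_n=o(k^{-1})$, and this is optimal over the class. Individual smooth weights tolerate more, as summation by parts shows.

\section{Special classes}\label{s5}

\noindent We first check that Theorem \ref{th1} covers the classical weights.

\begin{corollary}
If (H1) holds and $\sum_{j\ge0}|g_n(j+1)-g_n(j)|=O(1)$, then $f$ is universally consistent. The second hypothesis holds whenever $f(j)/j$ is nonincreasing, and also for $f(j)=j^\tau$, $\tau>0$.
\end{corollary}

\begin{proof}
The $g_n$ are uniformly bounded, so (B2) holds. We have $(Bg)'=\sum_j(g(j+1)-g(j))\pi_j$ and $\int_0^\infty\pi_j(x)\,dx=1$. So $Bg_n$ has bounded total variation, and $\Omega_\delta Bg_n\le C\delta$. If $g_n(j)/j$ is nonincreasing, then $g_n(j+1)-g_n(j)\le g_n(j+1)/(j+1)$, and the total variation of $g_n$ is at most $2$. For $f(j)=j^\tau$ it equals $2g_n(k)$, which tends to $2\tau$.
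\end{proof}

\noindent The next weights are not, in general, of this kind.

\begin{corollary}\label{cor2}
Let $\tau>0$, $k\to\infty$ and $k/n\to0$.

(1) Let $w\ge0$ be a bounded sequence such that $M_hw(x)\to\bar w>0$ as $x\to\infty$, for each $h>0$. Then $f(j)=j^\tau w(j)$ is universally consistent. This applies to the indicator of an arithmetic progression and to that of the squarefree integers.

(2) For $0<\beta<1$, $f(j)=j^\tau(1+\cos j^\beta)$ is universally consistent if and only if $\beta>1/2$.

(3) If $A$ is an infinite set of density zero, such as the primes, then $f(j)=j\,\I_A(j)$ is not universally consistent.
\end{corollary}

\begin{proof}
In (2), put $w(j)=1+\cos j^\beta$ and $\bar w=1$. In both (1) and (2), $w$ has Ces\`aro limit $\bar w$. In (1) this is seen by tiling with windows, and in (2) by comparison with an integral. Hence $a_n(f)\sim\bar wk^\tau/\tau$ and $g_n(j)\le C(j/k)^\tau$, which gives (H1) and (H2). Moreover $M_hg_n(x)\le C_h(x/k)^\tau\I_{\{x\le k\}}$ and, for each $\varepsilon>0$,
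\begin{equation}\label{local}
M_hg_n(x)=(\tau/\bar w)(x/k)^\tau M_hw(x)+o(1)\quad\text{uniformly on }[\varepsilon k,(1-\varepsilon)k].
\end{equation}
If $M_hw\to\bar w$, then $\limsup\Omega_\delta M_hg_n\le C_h(\delta+\varepsilon+\varepsilon^\tau)$, and (H3) holds. The squarefree integers qualify because their counting function is $6x/\pi^2+o(\sqrt x)$ \cite{walfisz}. This proves (1).

For $\beta>1/2$, the sum of $\cos j^\beta$ over $[x,x+h\sqrt x)$ differs from the corresponding integral by $O(x^{\beta-1/2})$, and the integral is $O(x^{1-\beta})$. So (1) applies. In the other cases,
\[
M_1w(x)=\begin{cases}1+\cos x^\beta+o(1),&\beta<1/2,\\
1+4\sin(1/4)\cos(\sqrt x+1/4)+o(1),&\beta=1/2.\end{cases}
\]
By \eqref{local}, for fixed $\delta$ and large $n$, the oscillation of $M_1g_n$ on each cell inside $[k/4,k/2]$ exceeds a positive constant that does not depend on $\delta$. So (H3) fails.

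In (3), $a_n(f)=|A\cap[1,k]|\to\infty$. The integral $\int Bg_n^{>K}d\lambda$ is the proportion of the elements of $A\cap[1,k]$ that exceed $Ka_n(f)$. As $A$ has density zero, this proportion tends to $1$ for each $K$. So (B2) fails.
\end{proof}

\noindent We now study the rate of Hill's estimator restricted to a set $A$ of ranks, that is, of $\hat\gamma_n(f_A)$ with $f_A(j)=j\,\I_A(j)$. We work in the second order model
\begin{equation}\label{hall}
Q(u)=d-\gamma\log u+r(u),\qquad r(u)=O(u^\rho)\text{ as }u\to0,\qquad k=\lfloor n^{2\rho/(2\rho+1)}\rfloor,
\end{equation}
where $\rho>0$. Then $(k/n)^\rho\sim k^{-1/2}$, and $\sqrt k$ is the optimal rate \cite{hw}. Define the minority counts
\[
v_m=\min\big(|D_m\cap A|,\,|D_m\setminus A|\big),\qquad D_m=\{m^2,\dots,(m+2)^2-1\},
\]
and the condition
\begin{equation}
\sum_{m\le s}v_m=O(s)\quad\text{as }s\to\infty.\tag{R}
\end{equation}

\begin{theorem}\label{th3}
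Let $A$ have positive lower density. Then $\sqrt k(\hat\gamma_n(f_A)-\gamma)=O_P(1)$ for every $F$ satisfying \eqref{hall} if and only if (R) holds. When (R) fails, a counterexample can be chosen with $Q(u)=1-\log u-u^\rho(1+o(1))$, which satisfies the usual second order condition with parameter $-\rho$.
\end{theorem}

\begin{proof}
Since $a_n(f_A)\asymp k$, the question is whether $T_n(f_A)-\gamma a_n(f_A)=O_P(\sqrt k)$.

Assume (R). Let $A'$ be the union of the blocks $\{m^2,\dots,(m+1)^2-1\}$ in which $A$ has the majority. The set $A''=A\triangle A'$ has at most $v_m$ elements in block $m$, so $a_n(f_{A''})=O(\sqrt k)$. If exactly one of the blocks $m$ and $m+1$ lies in $A'$, then $v_m\ge m+1$, and the jump of $f_{A'}$ between them is at most $(m+1)^2\le(m+1)v_m$. Therefore
\begin{equation}\label{tv}
\sum_{j\ge0}|f_{A'}(j+1)-f_{A'}(j)|\le2k+\sqrt k\sum_{m\le\sqrt k}v_m=O(k).
\end{equation}
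Put $R(x)=r(\min(x,2k)/n)$, so that $\|R\|_\infty=O(k^{-1/2})$. With probability tending to one, the top $k$ log-spacings are
\[
\Delta_j=\gamma\log(S_{j+1}/S_j)-\big(R(S_{j+1})-R(S_j)\big).
\]
Summation by parts and \eqref{tv} give $T_n(f_{A'})-\gamma a_n(f_{A'})=O_P(\sqrt k)$.

The function $R(x)-\gamma\log x$ is nonincreasing, so $\Delta_j\ge0$ everywhere. By Lemma \ref{lvar}, $\E\Delta_j\le\gamma/j+\|R\|_\infty/\sqrt j\le C/j$ for $j\le k$. Markov's inequality now gives $T_n(f_{A''})=O_P(\sqrt k)$. Since $|f_A-f_{A'}|=f_{A''}$, the sufficiency of (R) follows.

Assume that (R) fails. Then $s^{-1}\sum_{s\le m<2s}v_m\to\infty$ along a sequence of integers $s$. As $k(n)$ takes all large integer values, we may choose $n$ with $k=6s^2$. Put $\ell=8s$. For $s\le m<2s$ and $s\ge4$, the set $D_m$ lies in $[k/6,5k/6]$ and has at most $\ell$ elements. It contains at least $2sv_m$ pairs with exactly one member in $A$. Each pair lies in at most two sets $D_m$. In the notation of Lemma \ref{lbad}, we therefore have
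\[
t:=W(k,\ell)/k\ge(6s)^{-1}\sum_{s\le m<2s}v_m\to\infty .
\]
So \eqref{badcond} holds with $\theta=t^{-1/4}$ and $z=t^{1/8}\sqrt k$. The lemma provides $Q_0(u)=-\log u+o(u^\rho)$ for which $(T_n(f_A)-a_n(f_A))/\sqrt k$ is not tight. Replacing $Q_0(u)$ by $Q_0(u)+1-u^\rho$ changes $T_n(f_A)$ by at most $kU_{k+1,n}^\rho=O_P(\sqrt k)$, and gives the stated counterexample.
\end{proof}

\noindent Condition (R) holds for the nonsquares and for $\bigcup_i[4^i,2\cdot4^i)$. Under (R), the set $A'$ above has a bounded number of endpoints in each $[x,2x]$, and it differs from $A$ by $O(\sqrt x)$ elements there. So $A$ cannot have a density in $(0,1)$. The even ranks and the squarefree ranks thus give universally consistent estimators that lose the rate $\sqrt k$.

The rate is even sensitive to relative perturbations $1+o(1)$ of Hill's weights. Let $A$ be the even integers, and let $F$ be the counterexample of Theorem \ref{th3}. A sequence that is not tight remains so after multiplication by a suitable $\varepsilon_n\downarrow0$. Hence the weights $j(1+\varepsilon_n\I_A(j))$ lose the rate $\sqrt k$ for this $F$, whereas Hill's weights keep it.

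\section{Technical lemmas}\label{s6}

\noindent In the first three lemmas $g\ge0$ has finite support, $g(0)=0$, $G$ is the envelope of $g$, and constants do not depend on $g$. For $x\ge1$ we write $u=(j-x)/\sqrt x$, and $\nu_x$ is the measure that puts mass $g(j)/\sqrt x$ at each of these points $u$. With $\varphi$ the standard normal density, the local limit theorem states that
\begin{equation}\label{llt}
\sup_j|\sqrt x\,\pi_j(x)-\varphi(u)|\to0\quad\text{as }x\to\infty .
\end{equation}
We also have $\pi_j(x)=\pi_j(xe^t)\exp\{x(e^t-1-t)-t(j-x)\}$ and $\max_j\pi_j(y)\le Cy^{-1/2}$. Taking $t=\pm x^{-1/2}$ gives the first of the bounds
\begin{equation}\label{tail}
\sqrt x\,\pi_j(x)\le Ce^{-|u|},\qquad\sqrt x\,\pi_j(y)\le Ce^{-|u|/2}\quad(x\le y\le x+\sqrt x),
\end{equation}
and the second follows from the first. Finally,
\begin{equation}\label{growth}
\nu_x([-t,t])\le2(1+t)^5G(x),\qquad t>0 .
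\end{equation}
Indeed, if $y\ge1$ and $|y-x|\le t\sqrt x$, then $|\sqrt y-\sqrt x|\le t$, so $(1+t)^{-1}\le\sqrt{y/x}\le1+t$. The window $[y,y+\sqrt y)$ then contributes $\sqrt{y/x}\,M_1g(y)\le(1+t)^3G(x)$ to $\nu_x$. At most $2(1+t)^2$ such windows cover the ranks concerned.

\begin{lemma}\label{lenv}
(a) $\Sigma_\delta G\le3\|G\|$ and $\|G\|\le3\delta^{-1}\Sigma_\delta M_1g$.

(b) $cM_1g\le Bg\le CG$ and $M_hg\le C_hG$.

(c) For $x\ge1$ and $0<h\le1$, the variable $V(x,h)=(h\sqrt x)^{-1}\int_x^{x+h\sqrt x}g(N(y))\,dy$ satisfies
\begin{gather*}
\E V(x,h)\ge cM_1g(x),\qquad|\E V(x,h)-Bg(x)|\le ChG(x),\\
\|V(x,h)\|_2\le Ch^{-1/2}G(x).
\end{gather*}

(d) The cells contained in $(0,x_0]$ contribute at most $3x_0G(1)$ to $\Sigma_\delta G$. If (H1) holds and $\|G_n\|=O(1)$, then $G_n(1)\to0$.
\end{lemma}

\begin{proof}
(a) On a cell, $G$ varies by a factor at most $e^\delta\le3$. For the second bound, dominate the supremum defining $G$ by a sum over cells, and use $\int\sup_{y\in I_m}\min(x/y,y/x)\,\lambda(dx)=2+\delta$.

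(b) By \eqref{llt} for large $x$, and by compactness for bounded $x\ge1$,
\begin{equation}\label{low}
\sqrt x\,\pi_j(y)\ge c\qquad\text{for }j,y\in[x,x+\sqrt x].
\end{equation}
This gives the lower bound. The upper bounds follow from \eqref{tail} and \eqref{growth} when $x\ge1$. For $x<1$, use $Bg(x)\le e\,x\,Bg(1)$ and $G(x)=xG(1)$.

(c) The first bound follows from \eqref{low}. Since $\pi_j'(y)=\pi_j(y)(j-y)/y$, the estimates \eqref{tail} and \eqref{growth} give $|(Bg)'|\le Cx^{-1/2}G(x)$ on $[x,x+\sqrt x]$. This yields the second bound. For the third, let $\Lambda_j$ be the time that $N$ spends in state $j$ during $[x,x+h\sqrt x]$. With $y<y'$ ranging over this interval,
\[
\E\Lambda_j^2=2\iint_{y<y'}\pi_j(y)e^{-(y'-y)}\,dy\,dy'\le Che^{-|u|/2}.
\]
Minkowski's inequality gives $\|V(x,h)\|_2\le Ch^{-1/2}\int e^{-|u|/4}\nu_x(du)$, and \eqref{growth} applies.

(d) The first claim holds because $G(x)\le xG(1)$. Next, $G(x)\ge M_1g(y)\min(x/y,y/x)$ shows that $M_1g\le\|G\|/2$. Hence $G_n(1)\le\sup_{y\le K}M_1g_n(y)+\|G_n\|/(2K)$ for every $K\ge1$. The first term tends to $0$ by (H1).
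\end{proof}

\noindent The link between Borel means and moving averages of length $\sqrt x$ is classical in Tauberian theory; see Bingham \cite{bingham}. The next two lemmas are versions of it that are uniform in $g$ and can be summed over cells.

\begin{lemma}\label{label}
For all small $h>0$ and all $\delta>0$ there is $x_0$ with the following property. For $x\ge x_0$, $Bg(x)$ is within $ChG(x)$ of a convex combination of values $M_hg(y)$ with $|\log(y/x)|\le\delta$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
By \eqref{growth}, we can choose $t=t(h)$ such that $\int_{|u|\ge t}e^{-|u|}d\nu_x\le hG(x)$ and $\int_{|u|\ge t}\varphi(u)\,du\le h$. Put $y_0=x-t\sqrt x$ and $y_{i+1}=y_i+h\sqrt{y_i}$, and stop at the first $y_q\ge x+t\sqrt x$. Let $u_i=(y_i-x)/\sqrt x$.

For large $x$ we have $|\log(y_i/x)|\le\delta$ and $u_{i+1}-u_i\le2h$. By \eqref{llt}, we also have $|\sqrt x\,\pi_j(x)-\varphi(u_i)|\le Che^{-|u|}$ for $y_i\le j<y_{i+1}$. Since $\nu_x([u_i,u_{i+1}))=(u_{i+1}-u_i)M_hg(y_i)$, it follows that
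\[
Bg(x)=\sum_{i<q}\varphi(u_i)(u_{i+1}-u_i)M_hg(y_i)+O(hG(x)).
\]
The coefficients add up to $1+O(h)$. As $Bg\le CG$, normalizing them changes the sum by $O(hG(x))$.
\end{proof}

\begin{lemma}\label{ltaub}
Fix $h,\eta>0$, and put $\Psi g=|M_hg-Bg|+D_\eta g$, with $D_\eta$ as in \eqref{Deta}. Under (H1) and (B3),
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\Sigma_\delta\Psi g_n=0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lenv}(b), $\Psi g\le C_hG$. We claim that for each $\varepsilon>0$ there is $K$ such that, for all $g$ and all $x\ge K$,
\begin{equation}\label{claim}
\Psi g(x)\le\varepsilon G(x)+K\osc_{[x,x+\sqrt x]}Bg .
\end{equation}
Suppose not. By homogeneity, there is a sequence of pairs $(g,x)$ along which $x\to\infty$, $G(x)=1$, $\Psi g(x)>\varepsilon$, and the oscillation in \eqref{claim} tends to $0$. By \eqref{growth}, we may assume that $\nu_x$ converges vaguely to a measure $\nu$ of polynomial growth. By \eqref{llt}--\eqref{growth},
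\[
Bg(x+v\sqrt x)\to\int\varphi(u-v)\,\nu(du),\qquad0\le v\le1 .
\]
The limit must be a constant $a$. In other words, $\int e^{uv}\varphi(u)\,\nu(du)=ae^{v^2/2}$ on $[0,1]$. By the uniqueness of two-sided Laplace transforms, $\nu(du)=a\,du$. Hence both $Bg(x)$ and $M_hg(x)=h^{-1}\nu_x([0,h))$ tend to $a$.

Put $s^2=1-e^{-\eta}$ and
\[
H(i)=\E[g(N(x))\mid N(e^{-\eta}x)=i]=\sum_{j\ge i}g(j)\pi_{j-i}(s^2x).
\]
If $(i-e^{-\eta}x)/\sqrt x\to v\in\mathbb R$, then \eqref{llt} and vague convergence give
\[
\liminf H(i)\ge\int s^{-1}\varphi((u-v)/s)\,\nu(du)=a .
\]
The variables $(N(e^{-\eta}x)-e^{-\eta}x)/\sqrt x$ are tight. So $Z=H(N(e^{-\eta}x))$ satisfies $(a-Z)^+\to0$ in probability, and also in mean since $Z\ge0$. As $\E Z=Bg(x)\to a$, we get $\E|Z-a|\to0$. Thus $\Psi g(x)\to0$, a contradiction. This proves \eqref{claim}.

By (B3), \eqref{upper} and Lemma \ref{lenv}(a),(b), we have $\|G_n\|=O(1)$. For $x\ge\delta^{-2}$, the interval $[x,x+\sqrt x]$ lies in two adjacent cells. Use \eqref{claim} on the cells contained in $[\max(K,\delta^{-2}),\infty)$ and Lemma \ref{lenv}(d) on the others. For fixed $\delta$ this gives
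\[
\Sigma_\delta\Psi g_n\le3\varepsilon\|G_n\|+2K\Omega_\delta Bg_n+o(1).
\]
Let $n\to\infty$, $\delta\to0$ and $\varepsilon\to0$, in this order.
\end{proof}

\begin{lemma}\label{lglue}
Assertion (ii) of Theorem \ref{th1} implies \eqref{unif}.
\end{lemma}

\begin{proof}
We use a gliding hump argument. Suppose that $\PP(|T(g_n,\mu_n)-1|>\varepsilon)>\varepsilon$ along a subsequence. For $0<\theta<1$, let $\bar\mu_n$ be the average over $t\in[0,\theta]$ of the images of $\mu_n$ under $x\mapsto e^tx$. The measure $\mu_n^\theta=(1-\theta)\bar\mu_n+\theta\lambda$ lies in $\mathcal M(\delta_n)$, and its density with respect to $\lambda$ is bounded above and away from zero. For fixed $n$, $T(g_n,\mu_n^\theta)\to T(g_n,\mu_n)$ almost surely as $\theta\to0$. We may therefore assume that each $\mu_n$ has such a density.

Thin the subsequence so that the intervals $J_n=(n^{-2},\sqrt{k/n}\,]$ are disjoint. Let $\omega$ be the measure on $(0,1)$ that equals the image of $\mu_n$ under $x\mapsto x/n$ on each $J_n$, and equals $\lambda$ elsewhere. Put $Q(u)=\omega((u,1))$. This function is positive, decreasing and locally bi-Lipschitz, so it corresponds to an absolutely continuous $F$.

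Since $\lambda(J_n)\to\infty$, an interval $(u,tu]$, with $t$ fixed and $u$ small, meets at most two of the $J_n$. So \eqref{rv} holds with $\gamma=1$. By \eqref{coup}, $\hat\gamma_n(f)=T(g_n,\mu_n)$ with probability tending to one along the subsequence. This contradicts (ii).
\end{proof}

\noindent The last lemma of this section requires no smoothness of either the weights or the function. Orthogonal polynomials have long been used to bound correlations of order statistics; see Terrell \cite{terrell}.

\begin{lemma}\label{lvar}
Let $R$ be bounded and measurable on $(0,\infty)$, and let $f$ be real with finite support and $f(0)=0$. Then $|\E R(S_{j+1})-\E R(S_j)|\le\|R\|_\infty j^{-1/2}$, and
\[
\operatorname{Var}\Big(\sum_{j\ge1}f(j)\big(R(S_{j+1})-R(S_j)\big)\Big)\le16\,\|R\|_\infty^2\sum_jf(j)^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\E R(S_{j+1})=\E[R(S_j)S_j/j]$ and $\operatorname{Var}S_j=j$.

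Write $S_j=\xi_1+\dots+\xi_j$, and let $L_m$ be the Laguerre polynomials. As $\alpha$ runs over the finitely supported multi-indices, the products $L_\alpha=\prod_iL_{\alpha_i}(\xi_i)$ form an orthonormal basis of the square integrable functions of $(\xi_i)$. The function $L_m(x)e^{-x}$ has Laplace transform $t^m(1+t)^{-m-1}$. So, if $|\alpha|=d$ and $\alpha$ is supported in $\{1,\dots,j\}$, then $\E[R(S_j)L_\alpha]$ is the integral of $R$ against the finite signed measure with Laplace transform $t^d(1+t)^{-d-j}$. Call this number $R_{d,j}$. For all other $\alpha$ the coefficient vanishes. Comparing Laplace transforms gives
\[
R_{d,j}-R_{d,j+1}=R_{d+1,j}.
\]
There are $q_{d,j}=\binom{d+j-1}{d}$ multi-indices of degree $d$ supported in $\{1,\dots,j\}$. By Parseval's identity,
\begin{equation}\label{pars}
\sum_{d\ge0}q_{d,j}R_{d,j}^2\le\|R\|_\infty^2 .
\end{equation}
For $d\ge1$, exactly $q_{d-1,i}$ multi-indices of degree $d$ have their last nonzero entry at $i$. In particular $\sum_{i\le j}q_{d-1,i}=q_{d,j}$. For each such multi-index, the coefficient of our sum is
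\[
\sum_{j\ge i-1}f(j)R_{d,j+1}-\sum_{j\ge i}f(j)R_{d,j}=f(i-1)R_{d,i}-\sum_{j\ge i}f(j)R_{d+1,j}.
\]
So the standard deviation is at most $\sqrt{P_1}+\sqrt{P_2}$, where
\[
P_1=\sum_{d,i\ge1}q_{d-1,i}f(i-1)^2R_{d,i}^2,\qquad
P_2=\sum_{d,i\ge1}q_{d-1,i}\Big(\sum_{j\ge i}f(j)R_{d+1,j}\Big)^2 .
\]
Since $q_{d-1,i}\le q_{d,i}$, \eqref{pars} gives $P_1\le\|R\|_\infty^2\sum_jf(j)^2$.

For $P_2$ we use the Hardy--Copson inequality \cite{copson}, whose proof is short. Let $(y_j)$ have finite support, and put $Y_i=\sum_{j\ge i}|y_j|$. Then
\[
\sum_iq_{d-1,i}Y_i^2=\sum_jq_{d,j}(Y_j^2-Y_{j+1}^2)\le2\sum_jq_{d,j}|y_j|Y_j .
\]
By the Cauchy--Schwarz inequality, the left side is at most $4\sum_jy_j^2q_{d,j}^2/q_{d-1,j}$. Now
\[
\frac{q_{d,j}^2}{q_{d-1,j}}=q_{d,j}\frac{d+j-1}{d}\le2q_{d,j}\frac{d+j}{d+1}=2q_{d+1,j}.
\]
Take $y_j=f(j)R_{d+1,j}$, sum over $d$ and use \eqref{pars}. This gives $P_2\le8\|R\|_\infty^2\sum_jf(j)^2$. Finally, $1+\sqrt8<4$.
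\end{proof}

\section{Appendix}

\noindent We construct here the distributions used in Theorems \ref{th2} and \ref{th3}. For a set $A$ of positive integers, let $W=W(k,\ell)$ be the number of pairs $k/6\le i<j\le5k/6$ with $j-i\le\ell$ and exactly one member in $A$.

\begin{lemma}\label{lbad}
There are absolute constants $c_0,C_0>0$ with the following property. Let $k\to\infty$ and $k/n\to0$. Suppose that for infinitely many $n$ we are given an integer $1\le\ell\le4\sqrt k$ and numbers $0<\theta\le1$ and $z>0$ such that
\begin{equation}\label{badcond}
\theta\sqrt{W(k,\ell)}\ge C_0(z+\theta\ell).
\end{equation}
Then there are an infinite set $\mathcal S$ of these $n$ and a distribution with $Q(u)=-\log u+r(u)$ such that:
\begin{enumerate}
\item $|r|\le C_0\theta\ell/k$ on $[k/(10n),k/n]$ for $n\in\mathcal S$, and $r=0$ outside these intervals;
\item $\PP(|T_n(f_A)-a_n(f_A)|>z)\ge c_0$ for $n\in\mathcal S$.
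\end{enumerate}
\end{lemma}

\begin{proof}
Fix one such $n$, large, and put $H=80\ell$. Consider a pair $(i,j)$ counted by $W$. With probability at least $e^{-2}-1/20>0.08$, the process $N$ spends at least one unit of time in each of the states $i$ and $j$, and $S_{j+1}-S_i\le H/2$. In that case $[S_i,S_{j+1})$ lies in a single interval $[a,a+H)$ of one of the grids $H\mathbb Z$ and $H(\mathbb Z+1/2)$.

For each grid, let $Z\le W$ count the pairs for which both holding times are at least $1$ and $[S_i,S_{j+1})$ lies in a single grid interval. Fix a grid with $\E Z\ge0.04W$. Then $\PP(Z\ge0.02W)\ge0.02$. For large $k$, the event
\[
\mathcal E=\Big\{Z\ge0.02W,\ \sup_{x\le k}|N(x)-x|\le k/100\Big\}
\]
therefore has probability at least $0.01$. Let $\mathcal J$ be the family of grid intervals contained in $[k/10,9k/10]$. On $\mathcal E$, every pair counted by $Z$ falls in a member of $\mathcal J$, because $H=O(\sqrt k)$.

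Choose points $\zeta_J$ uniformly in the intervals $J\in\mathcal J$, independently of each other and of $N$. Obtain $\mu$ from $\lambda$ by moving a fraction $\theta$ of the mass of each $J$ to $\zeta_J$. Given $N$, the variable $T(f_A,\mu)$ is a constant plus the sum of the independent terms $\theta\lambda(J)f_A(N(\zeta_J))$.

On $\mathcal E$, each term is either $0$ or lies in $[0.09\,\theta H,10\,\theta H]$. Its variance is thus at least $c\theta^2H^2q_J(1-q_J)$, where $q_J$ is the fraction of $J$ during which $N\in A$. Now $H^2q_J(1-q_J)$ is at least the number of pairs counted by $Z$ that fall in $J$. So the conditional variance of the sum is at least $c\theta^2W$. The Berry--Esseen theorem gives, on $\mathcal E$,
\[
\PP\big(|T(f_A,\mu)-a_n(f_A)|\le z\bigm|N\big)\le C\,\frac{z+\theta\ell}{\theta\sqrt W}\le\frac12,
\]
provided that $C_0$ is large enough. By Fubini's theorem, some deterministic choice of the $\zeta_J$ gives a measure $\mu_n$ with
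\[
\PP(|T(f_A,\mu_n)-a_n(f_A)|>z)\ge0.005 .
\]

Glue these measures along a sparse subsequence as in Lemma \ref{lglue}, without the smoothing step. Each $\mu_n$ equals $\lambda$ outside the intervals of $\mathcal J$ and preserves the mass of each of them. Moreover $\theta\lambda(J)\le800\,\theta\ell/k$. This gives (1) if $C_0\ge800$. Assertion (2) follows from \eqref{coup}, with $c_0=0.004$, after finitely many indices are discarded.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bh} Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{95}, 473--480.

\bibitem{bdgs} Beirlant, J., Dierckx, G., Guillou, A. and St\u{a}ric\u{a}, C. (2002). On exponential representations of log-spacings of extreme order statistics. \emph{Extremes} \textbf{5}, 157--180.

\bibitem{bingham} Bingham, N. H. (1981). Tauberian theorems and the central limit theorem. \emph{Ann. Probab.} \textbf{9}, 221--231.

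\bibitem{copson} Copson, E. T. (1928). Note on series of positive terms. \emph{J. London Math. Soc.} \textbf{3}, 49--51.

\bibitem{cdm} Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. M. (1985). Kernel estimates of the tail index of a distribution. \emph{Ann. Statist.} \textbf{13}, 1050--1077.

\bibitem{cv} Cs\"org\H{o}, S. and Viharos, L. (1997). Asymptotic normality of least-squares estimators of tail indices. \emph{Bernoulli} \textbf{3}, 351--370.

\bibitem{dioplo} Diop, A. and Lo, G. S. (2009). Ratio of generalized Hill's estimator and its asymptotic normality theory. \emph{Math. Methods Statist.} \textbf{18}, 117--133.

\bibitem{drees} Drees, H. (1998). On smooth statistical tail functionals. \emph{Scand. J. Statist.} \textbf{25}, 187--210.

\bibitem{feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.

\bibitem{gg} Gardes, L. and Girard, S. (2008). A moving window approach for nonparametric estimation of the conditional tail index. \emph{J. Multivariate Anal.} \textbf{99}, 2368--2388. arXiv:1104.0763.

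\bibitem{dhf} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem{hw} Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} \textbf{12}, 1079--1084.

\bibitem{hill} Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} \textbf{3}, 1163--1174.

\bibitem{lodeme} Lo, G. S. and Deme, E. H. (2011). A functional generalized Hill process and applications. arXiv:1111.3988.

\bibitem{ldd} Lo, G. S., Deme, E. H. and Diop, A. (2011). On the generalized Hill process for small parameters and applications. arXiv:1111.4564.

\bibitem{mason} Mason, D. M. (1982). Laws of large numbers for sums of extreme values. \emph{Ann. Probab.} \textbf{10}, 754--764.

\bibitem{terrell} Terrell, G. R. (1983). A characterization of rectangular distributions. \emph{Ann. Probab.} \textbf{11}, 823--826.

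\bibitem{walfisz} Walfisz, A. (1963). \emph{Weylsche Exponentialsummen in der neueren Zahlentheorie}. VEB Deutscher Verlag der Wissenschaften, Berlin.

\end{thebibliography}

\end{document}
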